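\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact thresholds for the total positivity of Student's tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinelis proved that the tail $G_p(x)$ of Student's distribution with $p$ degrees of freedom is strictly totally positive of order $2$ in $(1/p,x)$ for $x\ge0$. We show that order $2$ is the best possible. For each $k\ge3$, strict total positivity of order $k$ holds for $x\ge c$ if and only if $c\ge\sqrt{2k-5}$, and below this threshold it fails for every choice of $k$ degrees of freedom. We also show that a linear combination of Student densities whose coefficients, ordered by $p$, change sign $n$ times can have $2n$ zeros in $[0,\infty)$, and no more. For the tails the maximal number is $2n-o(n)$. Ratios of generalized moments and the $F$ distributions are considered as well.
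\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E15; secondary 62E15, 15B48.

\noindent\emph{Keywords:} Student's distribution, total positivity, monotone tail ratio, rule of signs.

\section{Summary and discussion}\label{intro}

For real $p>0$, write
\[
f_p(x):=\frac{\Gamma(\frac{p+1}2)}{\sqrt{\pi p}\,\Gamma(\frac p2)}\Big(1+\frac{x^2}p\Big)^{-(p+1)/2}
\quad\text{and}\quad G_p(x):=\int_x^\infty f_p(t)\dd t
\]
for the density and the tail of a Student random variable $T_p$. The value $p=\infty$ is allowed throughout and refers to the standard normal law.

We say that the tails are \emph{strictly totally positive of order $k$} (STP${}_k$) on $[c,\infty)$ if
\[
\det\big(G_{p_i}(x_j)\big)_{i,j=1}^m>0
\]
whenever $m\le k$, $\infty\ge p_1>\dots>p_m>0$, and $c\le x_1<\dots<x_m$.

For $p<q$, the likelihood ratio $f_q/f_p$ increases on $[0,1]$ and decreases on $[1,\infty)$. Pinelis \cite{pin} proved that the tail ratio $G_q/G_p$ nevertheless decreases on all of $[0,\infty)$, and he pointed out that this is an STP${}_2$ property. He applied the result in \cite{closeness}, and another proof was recently given by Derbazi \cite[Example~2.5]{derbazi}.

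Many standard STP${}_2$ families, such as the one-parameter exponential ones, are totally positive of all orders \cite{karlin}. The higher orders are useful: order $2$ preserves the monotonicity of ratios under integration, whereas order $3$ preserves their unimodality \cite{KVZ}. There are also kernels whose exact order is finite and depends on a parameter; see Simon \cite{simon} for one of Cauchy type. We know of no earlier result beyond order $2$ for Student's family indexed by the degrees of freedom.

It turns out that order $3$ already fails on $[0,\infty)$, and that each order has an explicit threshold. Let
\[
c_2:=0\quad\text{and}\quad c_k:=\sqrt{2k-5}\ \text{ for }k\ge3.
\]

\begin{theorem}\label{th:TP}
Let $k\ge3$.
\begin{enumerate}[(i)]
\item The tails are STP${}_k$ on $[c_k,\infty)$.
\item For every $c\in[0,c_k)$ and all $\infty\ge p_1>\dots>p_k>0$, there are points $c<x_1<\dots<x_k<c_k$ such that $\det\big(G_{p_i}(x_j)\big)_{i,j=1}^k<0$.
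\end{enumerate}
\end{theorem}

Together with the theorem of \cite{pin}, this shows that for each $c\ge0$ the exact order of total positivity on $[c,\infty)$ is
\[
\lfloor (c^2+5)/2\rfloor .
\]
The order cannot be raised by dropping strictness, or by admitting only integer, only large, or only small values of $p$. Passing to sign regularity does not help either, since for $c<c_k$ the minors of order $k$ take both signs. As an illustration, the determinant for $(p_1,p_2,p_3)=(\infty,2,1)$ and $(x_1,x_2,x_3)=(0,\frac12,1)$ is about $-2.3\times10^{-5}$.

The next result measures the size of the failure. For an integer $n\ge1$ and a real $c\ge0$, consider all finite sums $\sum_i\gamma_iG_{p_i}$ with $p_1>p_2>\cdots$ and with nonzero coefficients $\gamma_1,\gamma_2,\dots$ that change sign at most $n$ times. Let $N_G(n,c)$ be the largest number of distinct zeros of such a sum in $[c,\infty)$. Define $N_f(n,c)$ in the same way, with the densities in place of the tails. For a kernel that is strictly totally positive of all orders, the corresponding number is $n$, as in Descartes' rule of signs.

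\begin{theorem}\label{th:zeros}
Let $n\ge1$ and $c\ge0$.
\begin{enumerate}[(i)]
\item One has
\[
N_f(n,c)=n+\#\big\{j\in\{0,\dots,n-1\}\colon 2j+1>c^2\big\}.
\]
In particular, $N_f(n,0)=2n$.
\item One has $n\le N_G(n,c)\le N_f(n,c)$. Moreover, $N_G(n,c)=n$ if and only if $c\ge c_{n+1}$.
\item For each fixed $c$, one has $N_G(n,c)/n\to2$ as $n\to\infty$.
\end{enumerate}
Sums with $N_f(n,c)$ zeros in (i), and with $2n-o(n)$ zeros in (iii), can be formed from any $n+1$ distinct degrees of freedom exceeding a number that depends only on $n$ and $c$.
\end{theorem}

So the usual rule of signs holds for the densities exactly when $c^2\ge2n-1$, and for the tails exactly when $c^2\ge2n-3$. The case $n=1$ is the contrast found in \cite{pin} between the likelihood ratio and the tail ratio. In general, passing from the densities to the tails gains exactly one order. By part (iii), it does not improve the factor $2$ in the number of zeros. We do not determine $N_G(n,c)$ exactly for general $c<c_{n+1}$.

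We turn to generalized moments. As in \cite{pin}, let $a,b\colon[0,\infty)\to[0,\infty)$ be nonzero, nondecreasing and right-continuous. Define measures by $\mu_a([0,x])=a(x)$ and $\mu_b([0,x])=b(x)$, and suppose that $\mathrm{d}\mu_b=\rho\dd\mu_a$. Put
\[
r(p):=\frac{\E b(|T_p|)}{\E a(|T_p|)}
\]
for those $p$ for which both expectations are finite. Call the pair $(a,b)$ \emph{$k$-admissible} if $\rho$ is not $\mu_a$-almost everywhere constant and $[0,\infty)$ is a union of $k-1$ closed intervals on each of which $\rho$ is monotone. The moment ratio result of \cite{pin} concerns $k=2$, where $r$ is strictly monotone.

\begin{corollary}\label{cor}
Let $k\ge3$.
\begin{enumerate}[(i)]
\item If $(a,b)$ is $k$-admissible and $a=0$ on $[0,c_k)$, then $r$ takes each value at most $k-1$ times.
\item For every $c\in[0,c_k)$ and all distinct $p_1,\dots,p_k$, there is a $k$-admissible pair of bounded functions such that $a=0$ on $[0,c]$ and $r(p_1)=\dots=r(p_k)$.
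\end{enumerate}
\end{corollary}

Thresholds of the same kind exist for Fisher's family. Let $F_{d,p}$ have the $F$ distribution with $d$ and $p$ degrees of freedom, with $dF_{d,\infty}$ distributed as $\chi^2_d$.

\begin{proposition}\label{prop}
For every real $d>0$ and every $k\ge3$, Theorem~\ref{th:TP} remains true with $\PP(dF_{d,p}>x^2)$ in place of $G_p(x)$ and $\sqrt{d+2k-6}$ in place of $c_k$.
\end{proposition}

The thresholds come from a factorization of the Wronskian of $k$ tails; see \eqref{eq:wr}. One factor is a polynomial in $x^2$, with roots $1,3,\dots,2k-5$, that does not depend on the degrees of freedom. The main step is to show that the other factor is positive from the largest of these roots onward. The examples for Theorem~\ref{th:zeros} come from the expansion at $p=\infty$, a variant of Fisher's \cite{fisher}. Their zeros are counted through Laplace transforms, which reduce to the successive derivatives of a single function built from the Lambert function.

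\section{Proofs}\label{proofs}

We use two classical facts; see \cite[Part~V]{PS} and \cite{karlin}.
\begin{enumerate}
\item[(F1)] Suppose that the Wronskians of the smooth functions $\phi_0,\dots,\phi_j$, for $j=0,\dots,m$, have no zeros on an open interval. Then each nontrivial linear combination of $\phi_0,\dots,\phi_m$ has at most $m$ zeros there, counted with multiplicity.
\item[(F2)] The Laplace transform of a continuous integrable function on $(0,\infty)$ has no more sign changes on $(0,\infty)$ than the function itself.
\end{enumerate}

Change the variables to
\[
y:=\frac{x^2-1}2\in[-\tfrac12,\infty),\qquad u:=\frac2{p+1}\in[0,2),
\]
and let
\[
g_u(y):=(1+uy)^{-1/u},\qquad w(y):=(y+\tfrac12)^{-1/2},\qquad H_u(y):=\int_y^\infty g_u(t)w(t)\dd t,
\]
with $g_0(y):=e^{-y}$. Up to positive factors depending only on $p$, the functions $f_p(x)$ and $G_p(x)$ are $g_u(y)$ and $H_u(y)$. For $k\ge3$, the point $x=c_k$ corresponds to $y=k-3$. If $u<v$, then $g_u/g_v\to0$ and $H_u/H_v\to0$ at $\infty$.

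The proof of Theorem~\ref{th:TP} rests on three lemmas. The first adapts Laguerre's proof of the rule of signs.

\begin{lemma}\label{lem:rolle}
Let $\phi=\sum_i\gamma_ig_{u_i}$, where the $u_i$ increase and the nonzero coefficients $\gamma_i$ change sign at most $n$ times. Let $y_*\ge-\frac12$. Let $Z(\phi)$ be the number of zeros of $\phi$ in $[y_*,\infty)$, where a zero at $y_*$ is counted once and the others with multiplicity. Then
\[
Z(\phi)\le n+\#\big\{j\in\{0,\dots,n-1\}\colon j>y_*\big\}.
\]
\end{lemma}

\begin{proof}
We may assume that there are exactly $n$ sign changes. Choose $v_0,\dots,v_{n-1}$, one in each of the intervals $(u_i,u_{i+1})$ for which $\gamma_i\gamma_{i+1}<0$. Put $g_{u,j}(y):=g_u(y)/(1+uy)^j$ and
\[
\phi_j:=\sum_i\gamma_i\Big(\prod_{l=0}^{j-1}(u_i-v_l)\Big)g_{u_i,j}.
\]
Then $\phi_0=\phi$. All the coefficients of $\phi_n$ have the same sign, so $Z(\phi_n)=0$. Since
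\[
\Big(\ln\frac{g_{u,j}}{g_{v,j}}\Big)'(y)=\frac{1+jv}{1+vy}-\frac{1+ju}{1+uy}=\frac{(u-v)(y-j)}{(1+uy)(1+vy)},
\]
we have
\[
\Big(\frac{\phi_j}{g_{v_j,j}}\Big)'(y)=\frac{(y-j)\,\phi_{j+1}(y)}{(1+v_jy)\,g_{v_j,j}(y)}.
\]
Rolle's theorem gives $Z(\phi_j)\le1+\mathbf I\{j>y_*\}+Z(\phi_{j+1})$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:h}
Let $h_y(t):=\dfrac{e^{yt}}{1-e^{-t}}-\dfrac1t$. If $m\ge1$ is an integer and $y\ge m-1$, then $h_y^{(m)}(t)>0$ for all $t>0$.
\end{lemma}

\begin{proof}
For $m=1$, write
\[
h_y(t)=h_0(t)+\frac{e^{yt}-1}t\cdot\frac t{1-e^{-t}}.
\]
Both factors of the product are nonnegative and nondecreasing, and $h_0'(t)=t^{-2}-(2\sinh\frac t2)^{-2}>0$.

Let $m\ge2$ and $\theta:=y-\lfloor y\rfloor$. The identity $h_y(t)=e^{yt}+h_{y-1}(t)$ yields
\[
h_y(t)=\sum_{j=0}^{\lfloor y\rfloor}e^{(y-j)t}+h_{\theta-1}(t),\qquad\text{where}\quad h_{\theta-1}(t)=\frac{e^{\theta t}}{e^t-1}-\frac1t .
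\]
As a function of $\theta\in[0,1]$, the last expression has mean $0$ and Fourier coefficients $1/(t-2\pi il)$ for $l\ne0$. Differentiating in $t$, we see that the continuous function $\theta\mapsto h_{\theta-1}^{(m)}(t)$ has mean $0$ and the summable Fourier coefficients $(-1)^mm!/(t-2\pi il)^{m+1}$. Hence
\[
|h_{\theta-1}^{(m)}(t)|\le2\,m!\sum_{l\ge1}(2\pi l)^{-m-1}<\frac{m!}2\le(m-1)^m .
\]
On the other hand, the $m$th derivative of the sum of the exponentials is at least $y^m\ge(m-1)^m$.
\end{proof}

Given $y>-\frac12$, introduce $\xi:=u/(1+uy)=2/(p+x^2)$, which increases with $u$. For $z\ge0$, put
\begin{equation}\label{eq:E}
E(\xi,z):=\frac{g_u(y+z)}{g_u(y)}=(1+\xi z)^{y-1/\xi}=\exp\Big(-(1-y\xi)\int_0^z\frac{\mathrm{d}t}{1+\xi t}\Big).
\end{equation}
The last expression is valid and smooth at $\xi=0$ as well. We have
\begin{equation}\label{eq:Ej}
\partial_z^jE(\xi,0)=\prod_{l=0}^{j-1}\big((y-l)\xi-1\big).
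\end{equation}
This is a polynomial in $\xi$ of degree at most $j$, and its coefficient of $\xi^j$ is $\prod_{l=0}^{j-1}(y-l)$. Below, $[\xi_0,\dots,\xi_n]$ denotes the divided difference with respect to $\xi$.

\begin{lemma}\label{lem:wr}
Let $n\ge1$ and $0\le u_0<\dots<u_n<2$. Put $D_n(y):=\det\big(H_{u_i}^{(j)}(y)\big)_{i,j=0}^n$. Then $D_n(y)>0$ for $y>\max(0,n-2)$. If $n\ge2$, then $D_n(y)<0$ for all $y<n-2$ close enough to $n-2$.
\end{lemma}

\begin{proof}
Let $\xi_i:=u_i/(1+u_iy)$, and put
\[
K(z):=[\xi_0,\dots,\xi_n]E(\cdot,z),\qquad I(y):=\int_0^\infty K(z)\,w(y+z)\dd z .
\]
Since $H_u'=-wg_u$, column operations show that $D_n$ equals $w^n$ times the determinant with the rows $\big(g_{u_i},g_{u_i}',\dots,g_{u_i}^{(n-1)},H_{u_i}\big)$. Divide the $i$th row by $g_{u_i}(y)$. Its first $n$ entries become the polynomials \eqref{eq:Ej} at $\xi_i$, and the last one becomes $\int_0^\infty E(\xi_i,z)w(y+z)\dd z$. The determinant formula for divided differences now gives
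\begin{equation}\label{eq:wr}
D_n(y)=w(y)^n\,\prod_{i=0}^ng_{u_i}(y)\,\prod_{i<j}(\xi_j-\xi_i)\cdot I(y)\cdot\prod_{l=0}^{n-2}(y-l)^{n-1-l}.
\end{equation}
The function $I$ is continuous, and for $n\ge2$ the last product has a simple zero at $n-2$. So it suffices to prove that $I(y)>0$ in the two cases below.

In both cases we use the following observations. We have $K(z)=\phi(y+z)$, where $\phi$ is a linear combination of $g_{u_0},\dots,g_{u_n}$ with alternating coefficients, the last of them positive. Thus $K(z)>0$ for large $z$. Also, by \eqref{eq:Ej}, $K$ vanishes at $0$ to order at least $n$.

\emph{Case 1: $y>n-1$.} By Lemma~\ref{lem:rolle} with $y_*=n-1$, the function $K$ has no zeros in $(0,\infty)$. So $I(y)>0$.

\emph{Case 2: $n\ge2$ and $n-2\le y\le n-1$.} If $y>n-2$, then Lemma~\ref{lem:rolle} with $y_*=n-2$ shows that $K$ has at most one zero in $(0,\infty)$. Hence there are no $0<z_1<z_2$ with $K(z_1)>0>K(z_2)$. By continuity in $y$, there are none for $y=n-2$ either. So, for some $z_*\ge0$, we have $K\le0$ on $(0,z_*)$ and $K\ge0$ on $(z_*,\infty)$. The function $z\mapsto zw(y+z)$ is strictly increasing, and therefore
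\[
I(y)=\int_0^\infty\frac{K(z)}z\,zw(y+z)\dd z>z_*w(y+z_*)\int_0^\infty\frac{K(z)}z\dd z .
\]
It remains to check that the last integral is nonnegative. It equals $[\xi_0,\dots,\xi_n]\Lambda$, where
\[
\Lambda(\xi):=\int_0^\infty\frac{E(\xi,z)-e^{-z}}z\dd z\qquad(\xi\ge0,\ y\xi<1).
\]
The Dirichlet and Gauss formulas for $\psi=\Gamma'/\Gamma$ \cite[Theorem~1.6.1]{AAR} state that, for $\alpha>0$,
\[
\psi(\alpha)=\int_0^\infty\big(e^{-t}-(1+t)^{-\alpha}\big)\frac{\mathrm{d}t}t=\int_0^\infty\Big(\frac{e^{-t}}t-\frac{e^{-\alpha t}}{1-e^{-t}}\Big)\dd t .
\]
For $\xi>0$, substitute $t=\xi z$ in $\Lambda$, apply these formulas with $\alpha=1/\xi-y$, and then integrate by parts. This gives
\[
\Lambda(\xi)=\ln\frac1\xi-\psi\Big(\frac1\xi-y\Big)=\int_0^\infty e^{-t/\xi}h_y(t)\dd t=\int_0^\infty e^{-s}\int_0^{\xi s}h_y(t)\dd t\dd s .
\]
The last expression equals $\Lambda(\xi)$ for $\xi=0$ too. The function $h_y$ extends smoothly to $t=0$, and each of its derivatives is $O(e^{yt})$ as $t\to\infty$. So we may differentiate under the integral sign, and Lemma~\ref{lem:h} with $m=n-1$ yields
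\[
\Lambda^{(n)}(\xi)=\int_0^\infty e^{-s}s^nh_y^{(n-1)}(\xi s)\dd s\ge0 .
\]
Hence $[\xi_0,\dots,\xi_n]\Lambda\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TP}]
Put $n:=k-1\ge2$, so that the threshold is $y=n-2$.

(i) Take $m\le n$ and $u_0<\dots<u_m$, and let $\Phi$ be a nontrivial linear combination of $H_{u_0},\dots,H_{u_m}$. By Lemma~\ref{lem:wr} and (F1), $\Phi$ has at most $m$ zeros in $(n-2,\infty)$, counted with multiplicity.

Suppose that $\Phi$ has $m+1$ distinct zeros in $[n-2,\infty)$. Then one of them is $n-2$, and the others are simple. We may assume that $\Phi>0$ just to the right of $n-2$. For small $\varepsilon>0$, the function $\Phi-\varepsilon H_{u_0}$ then has $m+1$ zeros in $(n-2,\infty)$, which is impossible.

Thus $\det\big(H_{u_i}(y_j)\big)_{i,j=0}^m$ does not vanish on the connected set $\{n-2\le y_0<\dots<y_m\}$. As $y_m\to\infty$, its ratio to $H_{u_m}(y_m)$ tends to the same determinant with $m-1$ in place of $m$. By induction, it is positive.

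(ii) By Lemma~\ref{lem:wr}, $D_n(y)<0$ for some $y\in\big(\frac{c^2-1}2,n-2\big)$. Taking successive differences of the columns, we get
\[
\varepsilon^{-n(n+1)/2}\det\big(H_{u_i}(y+j\varepsilon)\big)_{i,j=0}^n\longrightarrow D_n(y)\quad\text{as }\varepsilon\downarrow0 .
\]
So this determinant is negative for small $\varepsilon>0$.
\end{proof}

Theorem~\ref{th:TP} and the intermediate value theorem have the following consequence. If $k\ge3$, $0\le c<c_k$ and $p_1>\dots>p_k$, then
\begin{equation}\label{eq:sing}
\det\big(G_{p_i}(x_j)\big)_{i,j=1}^k=0\quad\text{for some } x_k>\dots>x_1>c .
\end{equation}

The constructions for Theorem~\ref{th:zeros} use the familiar device of splitting a multiple zero.

\begin{lemma}\label{lem:split}
Let $V$ be an $(n+1)$-dimensional space of real-analytic functions on $[0,\infty)$. Suppose that $Q\in V\setminus\{0\}$ vanishes at $0$ to the highest order possible in $V$ and has at least $m$ sign changes on $(0,\infty)$. Then some member of $V$ has at least $m+n$ sign changes on $(0,\infty)$.
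\end{lemma}

\begin{proof}
The space $V$ has a basis that starts with $Q$ and has strictly decreasing orders of vanishing at $0$. Fix $m+1$ positive points at which $Q$ alternates in sign. Adding a small multiple of the next basis function preserves the signs at these points. We can choose the sign of the multiple so that, near $0$, the sum has the sign opposite to its sign at the leftmost point. This adds a point of alternation. Repeat with each of the remaining basis functions.
\end{proof}

Fix a non-integer $y>-\frac12$, and let
\[
K_j(z):=\frac1{j!}\,\partial_\xi^jE(0,z),\qquad A_j(s):=s^{1+y}\widehat K_j(s)\quad(s>0),
\]
where the hat denotes the Laplace transform. By \eqref{eq:E}, $K_j(z)$ is $e^{-z}$ times a polynomial. By \eqref{eq:Ej}, it vanishes at $0$ to order exactly $j$.

The equation $(1+\xi z)\partial_zE=(y\xi-1)E$ gives $K_{j+1}'+K_{j+1}=yK_j-zK_j'$. Since $K_{j+1}(0)=0$, it follows that $(1+s)\widehat K_{j+1}=s\widehat K_j'+(1+y)\widehat K_j$, where the prime is now the derivative in $s$. That is,
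\begin{equation}\label{eq:A}
A_0(s)=\frac{s^{1+y}}{1+s},\qquad A_{j+1}(s)=\frac s{1+s}\,A_j'(s).
\end{equation}

\begin{proof}[Proof of parts (i) and (ii) of Theorem~\ref{th:zeros}]
(i) The upper bound is Lemma~\ref{lem:rolle} with $y_*:=(c^2-1)/2$. For the lower bound, take $y>y_*$ such that $(y_*,y]$ contains no integers.

We have $A_j(0+)=0$, and $A_j(s)=O(s^{y-j})$ as $s\to\infty$. By \eqref{eq:A} and the mean value theorem, $A_{j+1}$ has at least as many sign changes on $(0,\infty)$ as $A_j$, and at least one more if $j>y$. So $A_n$ has at least
\[
m:=\#\big\{j\in\{0,\dots,n-1\}\colon j>y_*\big\}
\]
sign changes. By (F2), so does $K_n$. By Lemma~\ref{lem:split}, some linear combination of $K_0,\dots,K_n$ has at least $m+n$ sign changes on $(0,\infty)$.

Now take distinct $p_0,\dots,p_n$, with the corresponding $\xi_0,\dots,\xi_n$. As $\min_ip_i\to\infty$, we have $[\xi_0,\dots,\xi_j]E(\cdot,z)\to K_j(z)$ for all $z\ge0$ and $j\le n$. These divided differences are linear combinations of the $f_{p_i}(x)$, where $x=\sqrt{2(y+z)+1}>c$. Hence the $m+n$ sign changes persist once $\min_ip_i$ is large enough.

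(ii) Some nontrivial combination of $n+1$ tails vanishes at $n$ given points, so $N_G\ge n$. Every combination of tails vanishes at $\infty$, so $N_G\le N_f$ by Rolle's theorem. If $c<c_{n+1}$, then \eqref{eq:sing} gives $N_G(n,c)\ge n+1$.

Let $c\ge c_{n+1}$. Then the tails are STP${}_{n+1}$ on $[c,\infty)$, by Theorem~\ref{th:TP} if $n\ge2$ and by \cite{pin} if $n=1$. Group the consecutive terms of equal sign to write $\sum_i\gamma_iG_{p_i}=\pm\sum_{l=1}^m(-1)^l\Phi_l$. Here $m\le n+1$, and each $\Phi_l$ is a combination of tails with positive coefficients. By multilinearity, $\det\big(\Phi_l(x_j)\big)>0$ for $c\le x_1<\dots<x_m$. So the sum has at most $m-1\le n$ zeros in $[c,\infty)$.
\end{proof}

For part (iii) we need the asymptotics of $A_n$. Substitute $t=1+s+\ln s$. Equivalently, $s=\omega(t):=W(e^{t-1})$, where $W$ is the principal branch of the Lambert function. Since $\omega'=\omega/(1+\omega)$, the recursion \eqref{eq:A} becomes
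\begin{equation}\label{eq:B}
A_n(\omega(t))=B^{(n)}(t),\qquad\text{where}\quad B:=\frac{\omega^{1+y}}{1+\omega}.
\end{equation}
Put
\[
\tau:=y+\tfrac12,\qquad U(t):=\frac{e^{\tau(1-t)}}{1+\omega(t)},\qquad \lambda_n:=\frac{\Gamma(n+\frac12)}{\Gamma(\frac12)}\sim\frac{n!}{\sqrt{\pi n}},
\]
and $\zeta=\zeta(t):=i\pi-t$, with $\arg\zeta\in(-\frac\pi2,\frac{3\pi}2)$. The next lemma is proved by Darboux's method.

\begin{lemma}\label{lem:B}
Let $y>0$ be fixed and $n\to\infty$.
\begin{enumerate}[(a)]
\item There is a complex $\kappa\ne0$ such that, uniformly for $t$ in any compact subset of $\R$,
\[
B^{(n)}(t)/\lambda_n=\Re\big(\kappa\,\zeta^{-n-1/2}\big)+O\big(n^{-1/2}|\zeta|^{-n}\big).
\]
\item For each $M>0$, one has $\displaystyle\int_{|t|\ge M+1}U(t)\,|B^{(n)}(t)|\dd t=O(n!\,M^{-n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following known facts \cite{lambert,wright}.
\begin{itemize}
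\item The function $W(\eta)$ is analytic for $|\eta|<1/e$.
\item Near $\eta=-1/e$, it is a convergent power series in $\sigma=\sqrt{2(1+e\eta)}$ that begins with $-1+\sigma$.
\item The map $s\mapsto1+s+\ln s$ takes $\C\setminus(-\infty,0]$ conformally onto the plane with the two rays $(-\infty,0]\pm i\pi$ removed.
\end{itemize}

Define $\omega$ as the inverse of this map on $\{\Re t>0\}\cup\{|\Im t|<\pi\}$, and as $W(e^{t-1})$ on $\{\Re t<0\}$. The two definitions agree on the negative axis, and hence on their common half-strip. So $\omega$ is analytic on
\[
\Omega:=\C\setminus\{i\theta\colon\theta\in\R,\ |\theta|\ge\pi\}.
\]
On $\Omega$ we have $\omega e^\omega=e^{t-1}$. Hence $(1+\omega)\omega'=\omega\ne0$, and so $\omega\ne-1$. Therefore $B=e^{(1+y)(t-1-\omega)}/(1+\omega)$ is analytic on $\Omega$ too.

(a) We have $1+e^t=1-e^{-\zeta}$. So, in the part of $\Omega$ near $i\pi$, the function $1+\omega$ is analytic in $\zeta^{1/2}$, with a simple zero at $\zeta^{1/2}=0$. Thus $B=\frac\kappa2\zeta^{-1/2}+O(1)$ there, for some $\kappa\ne0$. The function
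\[
B_1(t):=B(t)-\tfrac\kappa2\,\zeta(t)^{-1/2}-\overline{\tfrac\kappa2\,\zeta(\bar t\,)^{-1/2}}
\]
is analytic on $\Omega$. Near $\pm i\pi$ it is bounded and extends continuously to each side of the slits.

Fix a small $\delta>0$. Apply Cauchy's formula to $B_1$ on the contour made of the circle with center $t$ through $\pm i(\pi+\delta)$ and both sides of the segments $\pm i[\pi,\pi+\delta]$. For $t$ in a compact subset of $\R$, this gives
\[
\frac{|B_1^{(n)}(t)|}{n!}\le C|i(\pi+\delta)-t|^{-n}+C\int_0^\delta|i(\pi+\theta)-t|^{-n-1}\dd\theta=O\big(|\zeta|^{-n}/n\big),
\]
because $|i(\pi+\theta)-t|\ge|\zeta|+\pi\theta/|\zeta|$. The $n$th derivative of $\zeta^{-1/2}$ in $t$ is $\lambda_n\zeta^{-n-1/2}$, so (a) follows.

(b) For $\Re t\le-1$ we have $|e^{t-1}|\le e^{-2}$, and so $|B(t)|\le Ce^{(1+y)\Re t}$. For $\Re t\ge1$ we have $\omega(t)\sim t$ as $t\to\infty$, and so $|B(t)|\le C|t|^y$. Apply Cauchy's estimate on discs of radius $M$. With $C'$ independent of $n$ and $t$, it bounds $U(t)|B^{(n)}(t)|$ by $C'n!M^{-n}e^{t/2}$ for $t\le-M-1$, and by $C'n!M^{-n}t^ye^{-\tau t}$ for $t\ge M+1$.
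\end{proof}

\begin{proof}[Proof of part (iii) of Theorem~\ref{th:zeros}]
By parts (i) and (ii), $N_G(n,c)\le2n$. For the lower bound, fix a non-integer $y>\max\big(0,\frac{c^2-1}2\big)$. Let $V$ be the $(n+1)$-dimensional space spanned by
\[
Q_j(z):=\int_z^\infty K_j(v)\,(v+\tau)^{-1/2}\dd v,\qquad j=0,\dots,n.
\]

\emph{Step 1: reduction to one function.} By \eqref{eq:E}, for $0\le\xi\le\delta<1/y$ and $j\le n$,
\[
|\partial_\xi^jE(\xi,z)|\le C(1+z)^{2j}E(\delta,z).
\]
The right-hand side is integrable in $z$ if $\delta$ is small enough. By dominated convergence, as $\min_ip_i\to\infty$,
\[
[\xi_0,\dots,\xi_j]\int_z^\infty E(\cdot,v)\,(v+\tau)^{-1/2}\dd v\longrightarrow Q_j(z).
\]
The left-hand side is a linear combination of the $G_{p_i}(x)$, where $x=\sqrt{2(y+z)+1}>c$. So it suffices to find a member of $V$ with $2n-o(n)$ sign changes on $(0,\infty)$.

Let $Q\in V\setminus\{0\}$ vanish at $0$ to the highest possible order, which is at least $n$. By Lemma~\ref{lem:split}, it suffices to show that $Q$ has at least $n-o(n)$ sign changes on $(0,\infty)$.

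Write $Q'(z)=-J(z)(z+\tau)^{-1/2}$. Then $J$ is a linear combination of $K_0,\dots,K_n$ that vanishes at $0$ to order at least $n-1$. So, after rescaling $Q$,
\[
J=\frac{\cos\vartheta}{\lambda_n}K_n+\frac{\sin\vartheta}{\lambda_{n-1}}K_{n-1}
\]
for some real $\vartheta=\vartheta_n$. All the estimates below are uniform in $\vartheta$.

\emph{Step 2: a transform of $Q$.} With $s=\omega(t)$, put
\[
R(t):=\sqrt s\int_0^\infty e^{-s(z+\tau)}(z+\tau)^{-1/2}Q(z)\dd z .
\]
Then $R(\pm\infty)=0$. By (F2), $Q$ has at least as many sign changes on $(0,\infty)$ as $R$ has on $\R$. Differentiating, and then integrating by parts with $Q(0)=0$, we get
\[
\frac{\mathrm{d}R}{\mathrm{d}s}=s^{-1/2}\int_0^\infty\partial_z\big[(z+\tau)^{1/2}e^{-s(z+\tau)}\big]\,Q(z)\dd z=s^{-1/2}e^{-\tau s}\widehat J(s).
\]
Since $\mathrm{d}s/\mathrm{d}t=s/(1+s)$ and $s^{-\tau}e^{-\tau s}=e^{\tau(1-t)}$, formula \eqref{eq:B} gives
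\begin{equation}\label{eq:R'}
R'(t)=U(t)\Big(\frac{\cos\vartheta}{\lambda_n}B^{(n)}(t)+\frac{\sin\vartheta}{\lambda_{n-1}}B^{(n-1)}(t)\Big).
\end{equation}
By Lemma~\ref{lem:B}(a), uniformly on compact sets,
\begin{equation}\label{eq:R'as}
R'(t)=\Re\big(q(t)\zeta^{-n}\big)+O\big(n^{-1/2}|\zeta|^{-n}\big),
\end{equation}
where $q(t):=\kappa\,U(t)\,\zeta^{-1/2}(\cos\vartheta+\zeta\sin\vartheta)$. This function has no real zeros, because $\Im\zeta=\pi$. So $q$, $q'$ and $1/q$ are bounded on compact sets, uniformly in $\vartheta$.

\emph{Step 3: counting the sign changes of $R$.} Fix $L>1$ and $M>|\zeta(L)|$. For $t\in[1/L,L]$, write $R(t)=-\int_t^\infty R'$. By \eqref{eq:R'} and Lemma~\ref{lem:B}(b), the integral over $[M+1,\infty)$ is $O(\sqrt n\,M^{-n})$. This is exponentially small compared with $|\zeta(t)|^{-n}$.

On $[1/L,M+1]$, the derivative of $\ln|\zeta|$ is bounded below by a positive constant. Hence
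\[
\int_t^{M+1}|\zeta(v)|^{-n}\dd v=O\big(|\zeta(t)|^{-n}/n\big).
\]
Now integrate \eqref{eq:R'as} over $[t,M+1]$. In the main term, integrate by parts using $(\zeta^{1-n})'=(n-1)\zeta^{-n}$. The result is
\begin{equation}\label{eq:R}
(n-1)R(t)=\Re\big(q(t)\zeta^{1-n}\big)+O\big(n^{-1/2}|\zeta|^{-n}\big).
\end{equation}
Starting from $R(t)=\int_{-\infty}^tR'$, we obtain \eqref{eq:R} for $t\in[-L,-1/L]$ in the same way.

On each of these two intervals, $\arg\zeta$ increases by
\[
\Delta_L:=\arctan\frac L\pi-\arctan\frac1{\pi L}.
\]
So a continuous argument of $q\zeta^{1-n}$ changes there by $-n\Delta_L+O(1)$. Consider the points at which it first reaches the successive multiples of $\pi$. For large $n$, the main term in \eqref{eq:R} dominates at these points, and its signs alternate. Thus $R$ has at least $2n\Delta_L/\pi-O(1)$ sign changes, where the constant does not depend on $n$. Since $\Delta_L\to\pi/2$ as $L\to\infty$, the function $R$ has at least $n-o(n)$ sign changes, as required.
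\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Fubini's theorem, $\E a(|T_p|)=2\int G_p\dd\mu_a$, and likewise for $b$. So $r(p)=\ell$ if and only if $\int G_p\,(\rho-\ell)\dd\mu_a=0$.

(i) We use the standard variation diminishing argument \cite{karlin}. The function $\rho-\ell$ changes sign at most $k-1$ times. So $[c_k,\infty)$ splits into at most $k$ consecutive intervals on each of which $\rho-\ell$ does not change sign. Let $S_1,\dots,S_m$, listed from left to right, be those of the intervals that have positive measure under $\mathrm{d}\nu:=|\rho-\ell|\dd\mu_a$. Then $1\le m\le k$.

If $r(p_i)=\ell$ for some $p_1>\dots>p_k$, then the matrix $\big(\int_{S_j}G_{p_i}\dd\nu\big)_{i,j=1}^m$ is singular. But its determinant is the integral of $\det\big(G_{p_i}(x_j)\big)$ over $S_1\times\dots\times S_m$ with respect to $\nu^{\otimes m}$. This is positive by Theorem~\ref{th:TP}(i), a contradiction.

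(ii) By \eqref{eq:sing}, there are $c<x_1<\dots<x_k$ and $\gamma_1,\dots,\gamma_k\in(-1,1)$, not all zero, such that $\sum_j\gamma_jG_{p_i}(x_j)=0$ for all $i$. The $\gamma_j$ necessarily take both signs. Let $\mu_a$ put unit mass at each $x_j$. Let $\rho(x_j):=1+\gamma_j$, and extend $\rho$ continuously so that it is linear between these points and constant on either side of $[x_1,x_k]$. The resulting pair $(a,b)$ is $k$-admissible, and $r(p_i)=1$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The density of $\sqrt{dF_{d,p}}$ is proportional to $x^{d-1}(1+x^2/p)^{-(p+d)/2}$. So $\PP(dF_{d,p}>x^2)$ is a positive multiple of $H_u(y)$, where now
\[
y=\frac{x^2-d}2,\qquad u=\frac2{p+d}\in\Big[0,\frac2d\Big),\qquad w(y)=\Big(y+\frac d2\Big)^{d/2-1}.
\]
The proofs of Lemma~\ref{lem:rolle} (for $y_*\ge0$), Lemma~\ref{lem:wr} and Theorem~\ref{th:TP} use only the following properties of $u$ and $w$:
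\begin{itemize}
\item $1+uy>0$ throughout the range of $y$;
\item $w$ is smooth and positive in the interior of that range, which contains $[0,\infty)$;
\item $g_uw$ is integrable;
\item $z\mapsto zw(y+z)$ is strictly increasing on $[0,\infty)$ for each $y\ge0$.
\end{itemize}
All four hold for every $d>0$. The threshold $y=k-3$ now corresponds to $x^2=d+2k-6$.
\end{proof}

\end{document}
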